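# Comparison inequalities for symmetric statistics of weakly dependent random variables with bounded conditional densities, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doukhan and Neumann [Stochastic Process. Appl. 117 (2007) 878–903] proved probability and moment inequalities for sums of weakly dependent variables. We show that an inequality for sums can be converted into a comparison with independent sampling that holds for every permutation invariant statistic. The conditional density of each observation, given the others and possibly a hidden variable, is assumed to be bounded, to be bounded below for a positive proportion of the indices, and to have square-root summable dependence on the other coordinates. Certain associated sums must have subgaussian moments up to order $\ell$. Then a symmetric event of probability $p\ge e^{-\min(\ell,n)}$ under independent sampling has probability at most $e^2p^\gamma$, and conversely, where $\gamma>0$ depends neither on the event nor on the sample size $n$. Under a further equicontinuity condition we obtain sharp exponents in the moderate deviation range. Applications include Talagrand's inequality for empirical processes and kernel density estimation. The examples include noisy observations of noncausal, nonmixing sequences with stretched exponential weak dependence, uniformly elliptic Markov chains, and a class of Gaussian fields observed in a bounded window.

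*MSC:* 60E15; 60F10; 62G07

*Keywords:* Comparison inequality; Empirical process; Symmetric statistic; Weak dependence

## 1. Introduction

Much of the theory of weak dependence consists in recovering inequalities that are known for independent data. Doukhan and Neumann [7] did this for the inequalities of Bernstein and Rosenthal, under the covariance conditions of Doukhan and Louhichi [6]. Their applications show that sums are only a first step. For density estimation they need a supremum with its exact constant, and they obtain the optimal rate only for sufficiently smooth densities. They also ask for a version of generic chaining, which their restriction to Lipschitz functions obstructs [7, Section 4.3].

Nonlinear statistics of dependent data have mostly been treated one class at a time. See Samson [19] and Adamczak [1] for empirical processes, Külske [14] for functions with bounded differences, and Duchemin, De Castro and Lacour [8] for U-statistics. These bounds typically contain a larger variance term or an additional logarithm when compared with the independent case.

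Here we treat all symmetric statistics at once. Let $X$ be the dependent sample and $X^*$ an i.i.d. sample with the same marginal law. Under conditions on the conditional densities, together with a moment inequality for sums, we prove that

$$\mathbb P(X\in A)\le e^2\,\mathbb P(X^*\in A)^\gamma$$

for every permutation invariant set $A$, and likewise with $X$ and $X^*$ exchanged. This holds down to probabilities $e^{-\min(\ell,n)}$, where $\ell$ is the number of moments controlled. In this range, any exponential inequality for a symmetric statistic of i.i.d. data remains true with other constants, however it was proved. The statistic only has to be measurable, and the dependence need not be small.

A second group of results concerns the constant in the exponent, whose importance was stressed in [7]. Under an equicontinuity condition, and for moderate deviations, no symmetric statistic loses more than the worst sum does. Nothing at all is lost for events whose exponent is insensitive to small changes of the marginal density. This is an exponential form of the principle known as whitening by windowing.

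Our assumptions do not contain those of [7]. A condition on densities is unavoidable, as Remark 2 shows. The processes of [7] are covered after an arbitrarily small amount of suitable noise has been added. For several unbounded models we cover only statistics of the observations that fall in a bounded window.

The closest earlier comparisons are the following. Neumann [16] paired a dependent sample with an independent one so that they differ in $O(\sqrt n\log n)$ points. This handles statistics that tolerate so many changes. Klein, Landau and Shucker [13] compared Gaussian sequences with independent ones on products $\prod_t f_t(X_t)$. Esposito and Mondelli [9] compare arbitrary events by Hölder's inequality, with a factor that typically grows exponentially in $n$. Han and Niles-Weed [12] bounded the $\chi^2$ divergence between a shuffled sample of independent, nonidentically distributed variables and an i.i.d. sample. Their bound gives an inequality of the above form in that setting.

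Our proof combines an exchange identity with a variant of Chatterjee's moment inequality [3]. The use of a common component of the conditional laws is related to the "blanket" of Balle, Bell, Gascón and Nissim [2].

Section 2 states the results and Section 3 connects them with weak dependence. Applications and examples follow in Sections 4 and 5. The proofs are in Section 6.

## 2. Comparison inequalities for symmetric statistics

Let $V,\xi_1,\dots,\xi_n$ be random elements of standard Borel spaces. We call $(V,\xi_1,\dots,\xi_n)$ the configuration. The observations are $X_t=\chi_t(\xi_t)$, where the $\chi_t$ are measurable maps into a standard Borel space $E$. In the simplest case $V$ is constant and $X_t=\xi_t$.

Let $\pi$ be the average of the marginal laws of $X_1,\dots,X_n$, and let $X^*$ have law $\pi^{\otimes n}$. We assume that $X_t$ has a conditional density $q_t(y)$ with respect to $\pi$, given $V$ and $(\xi_s)_{s\ne t}$. Its dependence on the configuration is suppressed in the notation. We use jointly measurable versions such that $\int q_t\,d\pi=1$ for every configuration and $\sum_t\mathbb Eq_t(y)=n$ for every $y$.

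For a function $u$ of the configuration, $\operatorname{osc}_s u$ is the largest change of $u$ that results from changing $\xi_s$ alone. Fix $\ell\in[1,\infty]$ and a symmetric nonnegative matrix $(c_{st})$ with zero diagonal. For an array $u=(u_1,\dots,u_n)$ of such functions, let $[u]$ be the least $\delta$ such that

$$|u_t|\le\delta,\qquad \operatorname{osc}_s u_t\le\delta c_{st}\qquad\text{for all }s,t, \tag{1}$$

and

$$\Big\|\sum_{t=1}^n(u_t-\mathbb Eu_t)\Big\|_k\le\delta\sqrt{kn}\qquad\text{for all real }k\text{ with }2\le k\le\ell. \tag{2}$$

This defines a norm. Inequality (2) is what a Bernstein or Rosenthal inequality for sums provides. Our conditions involve one constant $M\ge2$.

**(A1)** $\max_t\sum_s\sqrt{c_{st}}\le M$, and $[q(y)]\le M$ for every $y\in E$.

**(A2)** There is an array $w$ with $0\le w_t\le1$, $[w]\le M$ and $\sum_t\mathbb Ew_t\ge n/M$, such that $\inf_yq_t(y)\ge1/M$ wherever $w_t>0$.

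If $q_t\ge 1/M$ everywhere, then (A2) holds with $w_t=1$. A measurable set or function on $E^n$ is called *symmetric* if it is invariant under permutations of the coordinates.

**Theorem 1.** *Assume (A1) and (A2). There is $\gamma=\gamma(M)\in(0,1]$ such that, for every symmetric set $A$,*

$$\mathbb P(X\in A)\le e^2\max\{\mathbb P(X^*\in A),\,e^{-(\ell\wedge n)}\}^\gamma. \tag{3}$$

*The same inequality holds with $X$ and $X^*$ exchanged. If $\ell\ge n$, then, for every symmetric set $A$ and every symmetric function $T$,*

$$\mathbb P(X\in A)\le e^2\,\mathbb P(X^*\in A)^\gamma,\qquad \mathbb E|T(X)|\le2e^2\|T(X^*)\|_{2/\gamma}. \tag{4}$$

**Remark 2.** (i) The indices carry no order or geometry, and stationarity is not assumed.

(ii) Weak dependence alone is insufficient. The stationary solution of $X_t=(X_{t-1}+e_t)/2$, with independent fair bits $e_t$, is weakly dependent at a geometric rate and has uniform marginals. The event that $2x_i-x_j\in\{0,1\}$ for some $i\ne j$ has probability one for $X$ and zero for $X^*$.

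(iii) Condition (A2) cannot be omitted. For $X_t=t\bmod2$ and even $n$, (A1) holds with $\ell=\infty$, but the number of ones is always exactly $n/2$. A mixture of two different i.i.d. laws shows that (2) cannot be omitted either.

Theorem 1 compares $X$ with a completely resampled copy. If the resampling changes the conditional densities only slightly, the exponent is close to one. Let $J$ be a Markov kernel on $E$ that is reversible with respect to $\pi$, and put $Jq_t(y)=\int q_t(y')J(y,dy')$. Given the configuration, draw $Y_1,\dots,Y_n$ independently with $Y_t\sim J(X_t,\cdot)$.

**Theorem 3.** *Assume (A1), (A2) and $[Jq(y)-q(y)]\le\delta$ for every $y$. There are constants $c\in(0,1)$ and $C<\infty$, depending only on $M$, with the following property. If*

$$I(p)=\min\{\log(e^2/p),\,c(\ell\wedge n)\},$$

*then every symmetric set $A$ satisfies*

$$e^{-C\delta}\le\frac{I(\mathbb P(X\in A))}{I(\mathbb P(Y\in A))}\le e^{C\delta}. \tag{5}$$

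For the last result, consider a sequence of samples that satisfy (A1) and (A2) with the same $E$, $\pi$ and $M$, and with $\ell=\ell_n$. We add an equicontinuity condition.

**(A3)** For every $\delta>0$ there is a finite measurable partition of $E$ such that $[q(y)-q(y')]\le\delta$ for all $n$, whenever $y$ and $y'$ lie in the same cell.

Let $b_n\to\infty$ with $b_n=o(\ell_n\wedge n)$. For a simple function $g$ with $\int g\,d\pi=0$, let $Q_g$ be the law of $n$ independent observations with $\pi$-density $1+g\sqrt{b_n/n}$. A sequence $(g_n)$ of such functions is *admissible* if it is uniformly bounded and all its members are constant on the cells of one finite partition.

**Theorem 4.** *Assume (A1)–(A3), let $b_n$ be as above, and let $A_n\subset E^n$ be symmetric.*

(a) *Let $\Lambda\ge1$. Suppose that, for every $x>0$ and every simple $f$ with $\int f\,d\pi=0$ and $\int f^2d\pi=1$,*

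$$\mathbb P\Big(\sum_tf(X_t)\ge x\sqrt{nb_n}\Big)\le\exp\Big(-\Big(\frac{x^2}{2\Lambda}+o(1)\Big)b_n\Big). \tag{6}$$

*If $\mathbb P(X^*\in A_n)\le e^{-(1+o(1))b_n}$, then $\mathbb P(X\in A_n)\le e^{-(1/\Lambda+o(1))b_n}$.*

(b) *If $Q_{g_n}(A_n)\le e^{-(1+o(1))b_n}$ for every admissible sequence, then*

$$\mathbb P(X\in A_n)\le e^{-(1+o(1))b_n}.$$

*If the hypothesis holds with equality for every admissible sequence, so does the conclusion.*

**Remark 5.** Assumption (6) is the conclusion of (a) for the tail event of a sum, at speed $x^2b_n/2$. Thus sums are extremal among symmetric statistics. Part (b) does not require (6).

## 3. Weak dependence

Let $(V_t)$ be a stationary real sequence. Suppose that, for Lipschitz functions $F,G$ bounded by one and indices $s_1\le\dots\le s_u\le s_u+r\le t_1\le\dots\le t_v$,

$$\begin{aligned}&|\operatorname{cov}(F(V_{s_1},\dots,V_{s_u}),G(V_{t_1},\dots,V_{t_v}))|\\&\qquad\le(u\operatorname{Lip}F+v\operatorname{Lip}G+uv\operatorname{Lip}F\operatorname{Lip}G)\,K_0\,e^{-a_0r^{1/\mu}},\end{aligned} \tag{7}$$

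where $K_0,a_0>0$ and $\mu\ge1$. This includes the four types of weak dependence in [7, Section 3], at the rates of decay treated in Proposition 8 there. It requires neither causality nor mixing.

An observation is *censored outside* a set $B$ if values outside $B$ are replaced by a symbol $\partial$. Statistics of the observations lying in $B$ are unaffected by this operation.

**Proposition 6.** *Assume (7), and let $\xi_t=V_t+Z_t$, where the $Z_t$ are i.i.d. with a positive density $\varphi$ and are independent of $(V_t)$. Consider either of the following cases.*

(i) *$V_0$ is bounded, $\log\varphi$ has bounded first and second derivatives, and $X_t=\xi_t$.*

(ii) *$\varphi$ is a normal density, and $X_t$ is $\xi_t$ censored outside a bounded interval.*

*Then (A1)–(A3) hold with $\ell_n=n^{1/(2\mu+3)}$. Put*

$$\Lambda=\sup_f\sum_{j\in\mathbb Z}\operatorname{cov}(f(X_0),f(X_j)),$$

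*where $f$ ranges over the functions in (6). Then $1\le\Lambda<\infty$. For every $b_n\to\infty$ with $b_n=o(\ell_n)$, the conclusion of Theorem 4(a) holds with exponent $1/\Lambda$, and with no larger exponent.*

Case (i) includes logistic and Student noise of any positive scale.

## 4. Applications

### 4.1. Empirical processes

Let $\mathcal F$ be a countable class of measurable functions with $\int f\,d\pi=0$, $\int f^2d\pi\le\sigma^2$ and $|f|\le B$. Put $Z(x)=\sup_{f\in\mathcal F}|\sum_tf(x_t)|$. Talagrand's inequality [20] gives, with a universal constant $C_0$,

$$\mathbb P\big(Z(X^*)>2\mathbb EZ(X^*)+C_0(\sigma\sqrt{nx}+Bx)\big)\le e^{-x},\qquad x\ge1. \tag{8}$$

Applying (8) at $x/\gamma$ and then Theorem 1 yields the following.

**Corollary 7.** *Under (A1) and (A2), there is $C=C(M)$ such that*

$$\mathbb P\big(Z(X)>2\mathbb EZ(X^*)+C(\sigma\sqrt{nx}+Bx)\big)\le e^{2-x}$$

*for $0\le x\le\gamma(\ell\wedge n)$. If $\ell\ge n$, this holds for every $x\ge0$.*

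The expected supremum and the variance are those of the independent sample. Hence every chaining bound for i.i.d. data can be inserted unchanged, with no Lipschitz or entropy condition on $\mathcal F$. Under (A1) and (A2), this answers the question in [7, Section 4.3].

### 4.2. Kernel density estimation in the supremum norm

Consider observations in $\mathbb R^d$, possibly censored. Suppose that on a neighbourhood of a compact cube $W$ there is no censoring and $\pi$ has a density bounded by $f_{\max}$. Let $K$ be a compactly supported Lipschitz kernel, let $h=h_n$, and put

$$\widehat f_n(x)=\frac1{nh^d}\sum_tK\Big(\frac{X_t-x}h\Big),\qquad D_n=\sup_{x\in W}|\widehat f_n(x)-\mathbb E\widehat f_n(x)|.$$

Censored observations contribute zero. The scale known from the independent case [10] is

$$s_n=\|K\|_2\sqrt{\frac{2df_{\max}\log(1/h)}{nh^d}}.$$

**Corollary 8.** *Assume (A1)–(A3) with $\log n=o(\ell_n)$. Suppose that $nh^d/\log n\to\infty$ and that $h\le n^{-a}$ for some $a>0$. Then, for each $r>1$,*

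$$\mathbb P(D_n\ge rs_n)\le h^{d(r^2-1)+o(1)}. \tag{9}$$

*Consequently $\mathbb ED_n\le(1+o(1))s_n$, and $D_n=O(s_n)$ almost surely when the samples are defined on one probability space.*

The bandwidth $(\log n/n)^{1/(2\beta+d)}$ is allowed for every smoothness $\beta>0$. Under its different assumptions, [7, Section 4.2.1] requires $\beta>d+2$ or $\beta>d+3$.

### 4.3. Further applications

Assume (A1) and (A2) with $\ell\ge n$. By (4), the four-regime inequality of Giné, Latała and Zinn [11] for U-statistics with a bounded $\pi$-canonical kernel holds for $X$. The four norms of the kernel are unchanged, and no logarithm of $n$ appears.

As a geometric example, let $\pi$ be uniform on the unit square, and let $T$ be the length of the shortest tour through the sample. Rhee and Talagrand [17] proved that $T(X^*)-\mathbb ET(X^*)$ is subgaussian, uniformly in $n$. Therefore

$$\mathbb P(|T(X)-\mathbb ET(X^*)|\ge x)\le Ce^{-x^2/C}.$$

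In particular $\mathbb ET(X)=\mathbb ET(X^*)+O(1)$, although both expectations are of order $\sqrt n$.

## 5. Examples

- *Uniformly elliptic Markov chains.* Let $X_t=\xi_t$ be a stationary chain whose transition density $p$ with respect to $\pi$ is bounded above and away from zero. Take $V=(\xi_0,\xi_{n+1})$ and $c_{st}=\mathbf 1_{\{|s-t|=1\}}$. The density $q_t(y)$ is proportional to $p(\xi_{t-1},y)p(y,\xi_{t+1})$, so it is bounded above and away from zero. The chain is uniformly mixing at a geometric rate. Hoeffding's inequality for such sequences [18] gives
$$[u]\le C\|\phi\|_\infty\qquad\text{for }u_t=\phi(\xi_{t-1},\xi_{t+1}), \tag{10}$$
with $\ell=\infty$. Thus (A1) and (A2) hold. So does (A3) if $E$ is a compact metric space and $p$ is continuous.

- *Gibbs fields.* Consider a stationary Gibbs field on $\mathbb Z^d$ with a bounded interaction of finite range, under Dobrushin's uniqueness condition. Observe it at any $n$ sites, and let $V$ be the field at the remaining sites. Let $c_{st}$ be the indicator that two distinct sites interact. The conditional densities are bounded above and away from zero. Külske's bound [14],
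$$\log\mathbb Ee^{F-\mathbb EF}\le C\sum_{s\in\mathbb Z^d}(\operatorname{osc}_sF)^2,$$
gives the analogue of (10). Hence (A1) and (A2) hold with $\ell=\infty$. Condition (A3) holds for a continuous interaction on a compact metric spin space.

- *Nonlinear autoregressions in a bounded window.* Let $\xi_t=m(\xi_{t-1})+Z_t$ be stationary, with $\operatorname{Lip}m<1$. Suppose that the i.i.d. innovations are integrable and have a density $\varphi$ with Lipschitz logarithm. Censor outside a bounded interval, and choose $V$ and $c_{st}$ as in the first example. The chain is geometrically mixing, so the Bernstein inequality of [15] bounds the $L^k$ norm of the centred sum in (10) by $C\|\phi\|_\infty(\sqrt{kn}+k\log^2n)$. Thus (10) holds with $\ell_n=\max\{1,n/\log^4(en)\}$.

  The conditional Lebesgue density of $\xi_t$ is proportional to $\varphi(y-m(\xi_{t-1}))\varphi(\xi_{t+1}-m(y))$. Its logarithm is uniformly Lipschitz, so the density is uniformly bounded and Lipschitz. The marginal density is positive and Lipschitz. This gives (A1) and (A3). For (A2), take $w_t=\mathbf 1\{|\xi_{t-1}|\vee|\xi_{t+1}|\le1\}$.

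- *Gaussian fields in a bounded window.* Let $(Z_t)_{t\in\mathbb Z^d}$ be a centred stationary Gaussian field whose spectral density is bounded above and away from zero. Given the other sites, $Z_t$ is normal with constant positive variance and mean $m_t=\sum_{j\ne0}\beta_jZ_{t+j}$. Assume that $\sum_j|\beta_j|^{1/2}<\infty$. Observe any $n$ sites and censor outside $[-a,a]$.

  Put $B'=[-a-1,a+1]$. Let $V$ record the unobserved sites, together with the positions and values of all $Z_t\notin B'$. Set $\xi_t=Z_t$ if $Z_t\in B'$, and $\xi_t=a+1$ otherwise. If $Z_t\notin B'$, then $q_t=\mathbf 1_{\{\partial\}}/\pi(\{\partial\})$. Otherwise $q_t(y)=\kappa(y,m_t)$ is the $\pi$-density of a normal variable conditioned on $B'$ and then censored. For $|y|\le a$, the functions $\kappa$, $\partial_m\kappa$, $\partial_y\kappa$ and $\partial_y\partial_m\kappa$ are bounded, since they decay exponentially as $|m|\to\infty$. Also $\operatorname{osc}_sm_t\le2(a+1)|\beta_{s-t}|$. This gives the required bounds (1), with $c_{st}=|\beta_{s-t}|$ for $s\neq t$ and $w_t=\mathbf 1\{Z_t\in B'\}(1-|m_t|)_+$.

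  All these arrays are bounded functions of the Gaussian vectors $(Z_t-m_t,m_t)$. For a fixed $p\ge1$, their joint covariance matrix is at most $p$ times its block diagonal. By the Gaussian decoupling inequality [4,13], the expectation of a product of nonnegative functions of these vectors is at most the product of their $L^p$ norms. Hoeffding's lemma now gives (2). Hence (A1)–(A3) hold with $\ell=\infty$.

## 6. Proofs

### 6.1. Proofs of the main theorems

We resample each observation with probability $\tau$ and differentiate the probability of $A$ in $\tau$. The derivative is a sum of $n$ terms. Symmetry will allow us to bound it independently of $n$.

Until the proof of Theorem 4, $C$ and $c$ depend only on $M$. Write $\mathbb E_s$ for conditional expectation given $V$ and $(\xi_t)_{t\ne s}$. Fix a point $o_s$ in the state space of $\xi_s$. For a function $g$ of the configuration, let $g^s$ be obtained by setting $\xi_s=o_s$, and put

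$$\|g\|_*=\sup|g|+\sum_s\operatorname{osc}_sg.$$

Further arguments of $g$, such as $y\in E$, are held fixed in $g^s$ and are included in each supremum. The norm $\|\cdot\|_*$ is submultiplicative. We call $g(y)$ *centred* if $\int g\,d\pi=0$ for every configuration. Note that $\sum_sc_{st}\le M^2$.

The first lemma adapts an argument of Chatterjee [3]. It needs no assumption on the dependence.

**Lemma 9.** *If $S=\sum_su_s$ is a sum of bounded functions of the configuration, then, for $k\ge2$,*

$$\|S\|_k\le\Big\|\sum_s\mathbb E_su_s\Big\|_k+2\Big(k\sum_s\|u_s\|_k\|S-S^s\|_k\Big)^{1/2}.$$

**Proof.** With $\psi(x)=x|x|^{k-2}$,

$$\mathbb E|S|^k=\mathbb E\Big[\psi(S)\sum_s\mathbb E_su_s\Big]+\sum_s\mathbb E\big[(u_s-\mathbb E_su_s)(\psi(S)-\psi(\mathbb E_sS))\big].$$

Write the last difference as the integral of $\psi'$ along the segment from $\mathbb E_sS$ to $S$. Every convex combination of these two variables has $L^k$ norm at most $\|S\|_k$. Hölder's inequality therefore gives

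$$\|S\|_k^2\le\|S\|_k\Big\|\sum_s\mathbb E_su_s\Big\|_k+(k-1)\sum_s\|u_s-\mathbb E_su_s\|_k\|S-\mathbb E_sS\|_k.$$

The last two norms are at most $2\|u_s\|_k$ and $2\|S-S^s\|_k$. Solving the quadratic inequality proves the claim. □

From now on assume (A1) and (A2). Define

$$\rho_s=\frac{w_s}{\max\{q_s(X_s),1/M\}},\qquad N=\sum_s\mathbb Ew_s\ge\frac nM.$$

Then $0\le\rho_s\le M$, and $\operatorname{osc}_u\rho_s\le Cc_{us}$ for $u\ne s$. If $g(y)$ is bounded and does not depend on $\xi_s$, then (A2) gives

$$\mathbb E_s[\rho_sg(X_s)]=w_s\int g\,d\pi. \tag{11}$$

Let $U,U'$ have law $\pi$ and be independent of each other and of the configuration. Put

$$R=\sum_s\rho_s-N,\qquad Lg=\sum_s\rho_sg(X_s),\qquad \mathcal Tg=\frac{Lg-Rg(U)}N.$$

Define $\mathcal T'g$ in the same way with $U'$ in place of $U$. For a symmetric set $A$ and $t\ne u$, write

$$\Phi_t=\mathbf 1_A((X_s)_{s\ne t},U),\qquad\Phi_{tu}=\mathbf 1_A((X_s)_{s\ne t,u},U,U').$$

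**Lemma 10.** *Let $\Psi$ be $\Phi_t$ or $\Phi_{tu}$. If $g(y)$ is a bounded function of $y$, the configuration and possibly $U'$, then*

$$|\mathbb E[\Psi g(U)]-\mathbb E[\Psi\,\mathcal Tg]|\le\frac Cn\|g\|_*\,\mathbb E\Psi.$$

*For $\Psi=\Phi_{tu}$, the same holds with $U$ and $U'$ exchanged and with $\mathcal T'$ in place of $\mathcal T$.*

**Proof.** We have

$$g(U)-\mathcal Tg=\frac1N\sum_s\rho_s\big(g(U)-g(X_s)\big).$$

At most two observations are absent from $\Psi$, and their summands are bounded by $2M\sup|g|$. In any other summand, replacing $g$ by $g^s$ causes an error of at most $2M\operatorname{osc}_sg$. Moreover,

$$\mathbb E\big[\Psi\rho_s(g^s(U)-g^s(X_s))\big]=0.$$

Indeed, by (11), the pair $(X_s,U)$ is here integrated against $w_s\,\pi\otimes\pi$. The function $\Psi$ is symmetric in this pair, and the difference is antisymmetric. □

The next lemma shows that $\mathcal T$ gains a factor $\sqrt{k/n}$ on centred functions.

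**Lemma 11.** *Let $2\le k\le\ell$.*

(a) *If $g(y)$ is a centred function of $y$ and the configuration, then*

$$\|Lg\|_k\le C\|g\|_*\sqrt{kn},\qquad\|\mathcal Tg\|_k\le C\|g\|_*\sqrt{k/n},\qquad\|\mathcal Tg\|_*\le C\|g\|_*.$$

(b) *Let $d_t(y)$ be centred, with $[d(y)]\le1$ and $\sum_t\mathbb Ed_t(y)=0$ for all $y$. Put $D=\sum_td_t$. If $2k\le\ell$, then $\|\mathcal TD\|_k\le Ck$.*

**Proof.** (a) Let $u_s=\rho_sg(X_s)$. Then $|u_s|\le M\sup|g|$. Applying (11) to $g^s$ gives $|\mathbb E_su_s|\le M\operatorname{osc}_sg$. For every index $j$,

$$\operatorname{osc}_j Lg\le C\sup|g|+Mn\operatorname{osc}_jg.$$

Hence $\|Lg\|_*\le Cn\|g\|_*$, and Lemma 9 gives the first bound.

Next, write $R=\sum_s(\rho_s-w_s)+(\sum_sw_s-N)$. In the first sum, the terms are bounded and satisfy $\mathbb E_s(\rho_s-w_s)=0$, and each oscillation of the sum is at most $C$. Lemma 9 applies to this sum, and (2) applies to the second. Thus

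$$\|R\|_k\le C\sqrt{kn},\qquad\|R\|_*\le Cn. \tag{12}$$

Both bounds for $\mathcal Tg$ follow.

(b) We have $\operatorname{osc}_sD\le C$ and $\|D(y)\|_k\le\sqrt{kn}$ for each fixed $y$. Since $q_s\le M$,

$$\mathbb E|D^s(X_s)|^k\le M\int\mathbb E|D^s(y)|^k\,\pi(dy).$$

Consequently

$$\|D(X_s)\|_k\le C\sqrt{kn}. \tag{13}$$

The function $D-D^u$ is centred and bounded by $C$. Its oscillations satisfy

$$\sum_s\operatorname{osc}_s(D-D^u)\le2\sum_{s,t}\min\{c_{ut},c_{st}\}\le2\sum_{s,t}\sqrt{c_{ut}c_{st}}\le2M^2.$$

Part (a) therefore gives $\|L(D-D^u)\|_k\le C\sqrt{kn}$. Now

$$\begin{aligned}LD-(LD)^u={}&L(D-D^u)+\sum_{s\ne u}(\rho_s-\rho_s^u)D^u(X_s)\\&+\rho_uD^u(X_u)-\rho_u^uD^u(\chi_u(o_u)).\end{aligned}$$

Using (13), $|D-D^u|\le C$ and $|\rho_s-\rho_s^u|\le Cc_{us}$, we obtain

$$\|LD-(LD)^u\|_k\le C\sqrt{kn}.$$

Apply Lemma 9 with $u_s=\rho_sD(X_s)$. Here $|\mathbb E_su_s|\le C$ by (11), and $\|u_s\|_k\le C\sqrt{kn}$ by (13). It follows that $\|LD\|_k\le Ckn$. Finally, (12) gives

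$$\|RD(U)\|_k\le\|R\|_{2k}\|D(U)\|_{2k}\le Ckn.$$

Dividing by $N$ completes the proof. □

**Lemma 12.** *Let $d$ be as in Lemma 11(b), let $A$ be symmetric, and let $2\le k\le c(\ell\wedge n)$. Then*

$$\Big|\sum_t\mathbb E[\Phi_td_t(U)]\Big|\le Ck\max\{\mathbb P(X\in A),e^{-k}\}.$$

**Proof.** We take $c\le1/2$. Let $p$, $p_t$ and $p_{tu}$ be the maxima of $e^{-k}$ with $\mathbb P(X\in A)$, $\mathbb E\Phi_t$ and $\mathbb E\Phi_{tu}$, respectively. For an indicator $\Psi$, Hölder's inequality gives

$$|\mathbb E[\Psi S]|\le e\|S\|_k\max\{\mathbb E\Psi,e^{-k}\}. \tag{14}$$

We first compare these probabilities. By the definition of the conditional densities,

$$\mathbb P(X\in A)-\mathbb E\Phi_t=\mathbb E[\Phi_t(q_t(U)-1)],$$

$$\mathbb E\Phi_t-\mathbb E\Phi_{tu}=\mathbb E[\Phi_{tu}(q_u(U')-1)].$$

The functions $q_t-1$ are centred and have $\|q_t-1\|_*\le C$. Lemmas 10 and 11(a), together with (14), give

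$$p_t\le p+C\sqrt{k/n}\,p_t,\qquad p_{tu}\le p_t+C\sqrt{k/n}\,p_{tu}.$$

If $c$ is small enough, then

$$p_t\le2p,\qquad p_{tu}\le4p. \tag{15}$$

Now decompose

$$\sum_t\mathbb E[\Phi_td_t(U)]=\frac1n\sum_u\mathbb E[\Phi_uD(U)]+\frac1n\sum_{t\ne u}\mathbb E[(\Phi_t-\Phi_u)d_t(U)]. \tag{16}$$

Since $\|D\|_*\le Cn$, Lemmas 10 and 11(b) with (14) and (15) give $|\mathbb E[\Phi_uD(U)]|\le Ckp$. This bounds the first term.

In a summand of the second term, replace $d_t$ by $f=d_t^u$. The error is at most $4c_{tu}p$. The function $f$ depends on neither $\xi_t$ nor $\xi_u$. Integrating out $X_u$ in $\Phi_t$, and $X_t$ in $\Phi_u$, we get

$$\mathbb E[(\Phi_t-\Phi_u)f(U)]=\mathbb E[\Phi_{tu}f(U)g(U')],\qquad g=q_u-q_t.$$

Both $f$ and $g$ are centred, and $\|f\|_*+\|g\|_*\le C$.

Apply Lemma 10 in the variable $U$ to $y\mapsto f(y)g(U')$. Then apply it in the variable $U'$ to $y\mapsto(\mathcal Tf)g(y)$, whose norm $\|\cdot\|_*$ is at most $C$ by Lemma 11(a). This yields

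$$\big|\mathbb E[\Phi_{tu}f(U)g(U')]-\mathbb E[\Phi_{tu}\,\mathcal Tf\,\mathcal T'g]\big|\le Cp/n.$$

By Lemma 11(a) again,

$$\|\mathcal Tf\,\mathcal T'g\|_k\le\|\mathcal Tf\|_{2k}\|\mathcal T'g\|_{2k}\le Ck/n.$$

In view of (14) and (15), the second term in (16) is therefore bounded in absolute value by

$$\frac{Cp}n\sum_{t\ne u}\Big(c_{tu}+\frac kn\Big)\le Ckp.\qquad\square$$

**Proof of Theorem 3.** For $0\le\tau\le1$, draw $Y_t^\tau$ conditionally independently from $(1-\tau)\delta_{X_t}+\tau J(X_t,\cdot)$. Regard $(\xi_t,Y_t^\tau)$ as the variable at site $t$, and $Y_t^\tau$ as the observation. Its conditional density is $(1-\tau)q_t+\tau Jq_t$, by reversibility. By Minkowski's inequality, this new system satisfies (A1) and (A2) with the same $M$, $\ell$ and $w$.

Put $d=Jq-q$. This array is centred, and $\sum_t\mathbb Ed_t(y)=0$. The function $P(\tau)=\mathbb P(Y^\tau\in A)$ is a polynomial, with

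$$P'(\tau)=\sum_t\mathbb E\big[\mathbf 1_A((Y_s^\tau)_{s\ne t},U)\,d_t(U)\big].$$

Let $k(\tau)=\log(e^2/P(\tau))\ge2$. Wherever $k(\tau)<c(\ell\wedge n)$, apply Lemma 12 to the new system with $k=k(\tau)$. By homogeneity in $d$,

$$|P'(\tau)|\le C\delta\,k(\tau)P(\tau).$$

Equivalently, $|(\log k)'(\tau)|\le C\delta$. The continuous function $\tau\mapsto\log I(P(\tau))$ is thus Lipschitz with constant $C\delta$. Comparing $\tau=0$ with $\tau=1$ proves (5). □

**Proof of Theorem 1.** Take $J(y,\cdot)=\pi$. Then $Y$ has the law of $X^*$, and we can take $\delta=M+1$. Since

$$c\min\{\log(1/p),\ell\wedge n\}\le I(p)\le\log(e^2/p),$$

inequality (5) gives (3) and its reverse, with exponent $\gamma_0=ce^{-C(M+1)}$.

Suppose that $\ell\ge n$, and put $p=\mathbb P(X^*\in A)$. If $p\ge M^{-2n}$, then $\max\{p,e^{-n}\}\le p^{1/(2\log M)}$. By successive conditioning, the joint density of $X$ is at most $M^n$. So if $p<M^{-2n}$, then $\mathbb P(X\in A)\le M^np\le p^{1/2}$. This proves the first part of (4) with $\gamma=\min\{1/2,\gamma_0/(2\log M)\}$, and (3) remains true with this smaller exponent.

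For the second part, let $a=\|T(X^*)\|_{2/\gamma}$. Markov's inequality and the first part give $\mathbb P(|T(X)|>x)\le e^2\min\{1,(a/x)^2\}$. Integration over $x$ completes the proof. □

**Proof of Theorem 4.** Write $b=b_n$ and $Q=Q_0$. Fix $\delta>0$ and a partition as in (A3), with $m+1$ cells of positive measure. Let $0<\alpha\le\min\{\delta,1\}$.

Define $J$ as follows. With probability $\alpha$, a point is replaced by a *fresh* draw from $\pi$. Otherwise it is redrawn from $\pi$ conditioned on its cell, or left in place if that cell is null. This kernel is reversible, and $[Jq(y)-q(y)]\le(M+2)\delta$. Since $\delta$ is arbitrary and $b=o(\ell_n\wedge n)$, Theorem 3 shows that it suffices to prove the assertions for $Y$. An error in the exponent is allowed if it can be made arbitrarily small by the choice of $\alpha$. Constants may now depend on the partition and on $\alpha$.

Let $H$ be the $m$-dimensional space of centred functions that are constant on the cells, with the norm of $L^2(\pi)$. For a sample $x$, define $G(x)\in H$ by

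$$\langle G(x),f\rangle=(nb)^{-1/2}\sum_tf(x_t),\qquad f\in H.$$

Thus $G$ encodes the cell counts. Below, $g$ ranges over its attainable values.

Given $X$, the $Y_t$ are independent, with densities that are constant on cells. By the symmetry of $A_n$,

$$\mathbb P(Y\in A_n\mid X,G(Y)=g)=Q(A_n\mid G=g)=Q_{g_0}(A_n\mid G=g) \tag{17}$$

for $g_0$ in any fixed bounded subset of $H$ and large $n$. Stirling's formula gives, uniformly on bounded subsets of $H$,

$$Q(G=g)=n^{-m/2}e^{-b(\|g\|^2/2+o(1))}, \tag{18}$$

$$Q_{g_0}(G=g)\ge cn^{-m/2}\qquad\text{if }\|g-g_0\|\le b^{-1/2}. \tag{19}$$

At least $\alpha n/2$ points are fresh, except with probability exponentially small in $n$. Conditionally on everything else, their counts are multinomial. Hence

$$\mathbb P(G(Y)=g\mid X)\le Cn^{-m/2}. \tag{20}$$

(a) Fix $\varepsilon\in(0,1)$. Given $X$, the mean of $G(Y)$ is $(1-\alpha)G(X)$. For $f\in H$, each $f(Y_t)$ has conditional variance at most $4\alpha\|f\|_\infty^2$. By Bernstein's inequality and $b=o(n)$, we can choose $\alpha$ so small that

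$$\Omega_n=\{\|G(Y)-(1-\alpha)G(X)\|\le\varepsilon\}$$

has probability at least $1-e^{-2b}$ for large $n$. On this event, $\|G(X)\|\ge\|G(Y)\|-\varepsilon$.

Applying (6) to finite nets of the unit sphere of $H$ gives

$$\mathbb P(\|G(X)\|\ge r)\le e^{-b(r^2/(2\Lambda)+o(1))}. \tag{21}$$

By monotonicity, this is uniform for $0\le r\le2$. For $\|g\|\le\sqrt2$, it follows from (18), (20) and (21) that

$$\begin{aligned}\mathbb P(G(Y)=g,\Omega_n)&\le Cn^{-m/2}\,\mathbb P(\|G(X)\|\ge\|g\|-\varepsilon)\\&\le Q(G=g)\,e^{b(1-1/\Lambda+2\varepsilon+o(1))}.\end{aligned}$$

Multiply by $Q(A_n\mid G=g)$ and sum over these $g$, using (17). For the remaining values of $g$, use (21) with $r=\sqrt2-\varepsilon$. Together these bounds give

$$\mathbb P(Y\in A_n)\le e^{-b(1/\Lambda-2\varepsilon+o(1))},$$

which proves (a).

(b) The sample $Y$ satisfies (A1) and (A2). By Theorem 1 and Hoeffding's inequality, there is a fixed $r$ such that

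$$\mathbb P(\|G(Y)\|>r)+Q(\|G\|>r)\le e^{-2b}$$

for large $n$. Cover the ball of radius $r$ by $O(b^{m/2})$ balls of radius $b^{-1/2}$, with centres $g_0$ of norm at most $r$. Equations (17), (19) and (20) give

$$\mathbb P(Y\in A_n)\le e^{-2b}+Cb^{m/2}\max_{g_0}Q_{g_0}(A_n).$$

The maximizing centres form an admissible sequence, so the upper bound follows.

Now suppose that the hypothesis holds with equality. One of the covering balls, say $\mathcal B_n$ with centre $g_n$, satisfies

$$Q(A_n\cap\{G\in\mathcal B_n\})\ge e^{-(1+o(1))b}. \tag{22}$$

On $\{G\in\mathcal B_n\}$, Taylor expansion gives $dQ_{g_n}/dQ=\exp(b(\|g_n\|^2/2+o(1)))$. The assumed upper bound for $Q_{g_n}(A_n)$ therefore forces $g_n\to0$.

By Theorem 1, the centred cell counts of $X$ are $O_{\mathbb P}(\sqrt n)$. The same then holds for the points of $Y$ that are not fresh. Thus, with probability at least $1/2$, these centred counts are $O(\sqrt n)$ and at least $\alpha n/2$ points are fresh. On this event, producing a given $g\in\mathcal B_n$ requires fresh counts within $o(\sqrt{nb})$ of their means. Stirling's formula and (18) give, uniformly over $g\in\mathcal B_n$,

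$$\mathbb P(G(Y)=g)\ge n^{-m/2}e^{-o(b)}\ge e^{-o(b)}Q(G=g).$$

With (17) and (22), this proves $\mathbb P(Y\in A_n)\ge e^{-(1+o(1))b}$. □

### 6.2. Proofs of the auxiliary results

**Proof of Proposition 6.** Take $V=(V_t)_{t\in\mathbb Z}$ and $c_{st}=0$. Write $\|\phi\|_{\rm BL}=\|\phi\|_\infty+\operatorname{Lip}\phi$. For $\|\phi\|_{\rm BL}\le1$, Theorem 1 and Proposition 8 of [7] give

$$\mathbb P\Big(\Big|\sum_t(\phi(V_t)-\mathbb E\phi(V_t))\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{Cn+Cx^{(2\mu+3)/(\mu+2)}}\Big).$$

The $L^k$ norm of this sum is thus at most $C(\sqrt{kn}+k^{\mu+2})$. For the stated $\ell_n$, it follows that

$$[(\phi(V_t))_{t\le n}]\le C\|\phi\|_{\rm BL}. \tag{23}$$

We have $q_t(y)=\kappa(V_t,y)$. At uncensored points,

$$\kappa(v,y)=\frac{\varphi(y-v)}{\mathbb E\varphi(y-V_0)}.$$

In case (i), let $v$ range over a compact interval that contains the values of $V_0$. The functions $\kappa(\cdot,y)$ are bounded away from zero, and they and their first two derivatives are bounded, uniformly in $y$. By the Arzelà–Ascoli theorem they form a totally bounded set for $\|\cdot\|_{\rm BL}$. Thus (23) gives (A1)–(A3) with $w_t=1$.

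In case (ii), the map $y\mapsto\kappa(\cdot,y)$ is bounded and Lipschitz on the window, for the norm $\|\cdot\|_{\rm BL}$ on the whole line. The function $\kappa(\cdot,\partial)$ is also bounded and Lipschitz. This gives (A1) and (A3). For (A2), take $w_t=\phi(V_t)$, where $0\le\phi\le1$ is Lipschitz and compactly supported, with $\mathbb E\phi(V_0)>0$.

Let $f$ be as in (6), and let $\sigma^2(f)$ be its covariance series. The function $\phi_f(v)=\int f(y)\kappa(v,y)\pi(dy)$ satisfies $\|\phi_f\|_{\rm BL}\le C\|f\|_{L^1(\pi)}$. Conditioning on $V$ and using (7), we obtain

$$|\sigma^2(f)-1|\le C\|f\|_{L^1(\pi)}^2.$$

Hence $\Lambda<\infty$. Choosing $f$ supported on sets of vanishing measure shows that $\Lambda\ge1$.

The function $v\mapsto\mathbb E[f(X_0)^j\mid V_0=v]$ has norm $\|\cdot\|_{\rm BL}$ at most $C\|f\|_\infty^j$. Conditioning on $V$ once more shows that $(f(X_t))$ satisfies the condition on covariances of products in [7, Theorem 1], with $\nu=0$. That theorem gives

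$$\mathbb P\Big(\sum_tf(X_t)\ge x\Big)\le\exp\Big(-\frac{x^2/2}{(\Lambda+o(1))n+C_fx^{(2\mu+3)/(\mu+2)}}\Big).$$

This implies (6) when $b_n=o(\ell_n)$.

Finally, [7, Lemma 14] bounds the $k$th cumulant of the sum by $nC_f^k(k!)^{\mu+2}$. If $\sigma^2(f)>0$, the moderate deviation theorem of [5] applies to these bounds for $b_n=o(\ell_n)$. It gives

$$\log\mathbb P\Big(\sum_tf(X_t)\ge\sqrt{2nb_n}\Big)\sim-\frac{b_n}{\sigma^2(f)}.$$

For $X^*$ the corresponding logarithm is asymptotic to $-b_n$. Letting $\sigma^2(f)$ approach $\Lambda$ proves optimality. □

**Proof of Corollary 8.** Take $b_n=d(r^2-1)\log(1/h)$, which is of order $\log n$. Let $(g_n)$ be admissible. Under $Q_{g_n}$ the density near $W$ is at most $(1+o(1))f_{\max}$. The mean of $\widehat f_n$ changes by $O(\sqrt{\log n/n})=o(s_n)$, uniformly on $W$.

Fix $1<r'<r$ and a grid of mesh $\varepsilon h$ in $W$. By Bernstein's inequality and a union bound, the largest deviation on the grid exceeds $r's_n$ with $Q_{g_n}$-probability at most $h^{d(r'^2-1)+o(1)}$.

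Within one grid cell, the increments of the kernel are bounded and have variance $O(\varepsilon^2h^d)$. They form a finite-dimensional Lipschitz family supported on a set of probability $O(h^d)$. The entropy bound for independent variables shows that the expected supremum of their centred sums is $O(\sqrt{nh^d})$. Apply (8) with $x=r^2d\log(1/h)$. Outside probability $h^{dr^2}$, the oscillation of the centred estimator in this cell is at most $(C\varepsilon r+o(1))s_n$.

Choose $\varepsilon$ small, sum over the $O(h^{-d})$ cells, and then let $r'\uparrow r$. This proves (9) under $Q_{g_n}$, and Theorem 4(b) gives (9) for $X$.

For sufficiently large $r$, the right-hand side of (9) is smaller than any prescribed negative power of $n$. The almost sure assertion follows from the Borel–Cantelli lemma. For the expectation, use (9) once with $r$ close to one and once with $r$ large, together with $D_n\le Ch^{-d}$. □
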